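\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cd}{\kappa_2}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Ya}{Y_{\rm a}}
\newcommand{\hYa}{\widehat Y_{\rm a}}
\newcommand{\hY}{\widehat Y}

\title{Bounding the condition number of Chebyshev filtered vectors\\
through a weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ChASE eigensolver chooses its QR algorithm from estimates of the condition
number of Chebyshev filtered vectors. Di Napoli and Wu derive these estimates
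from an asymptotic representation of the filter. For that representation we
prove them in a few lines, with constant $1$ and without their side conditions:
each squared singular value is a weighted mean of squared filter values. For the
exact polynomial filter the unrestricted estimates are false, and we give
counterexamples. We prove them for the exact filter with constant $1$ when all
columns share one degree and no Ritz value exceeds the left end of the damped
interval, and with an explicit constant when the degrees vary and the vectors
are sufficiently close to eigenvectors. Locked vectors are assumed exact, and
the filtered block is rescaled before they are adjoined.
\end{abstract}

\section{Introduction}\label{sec:intro}

Chebyshev filtered subspace iteration computes the lowest eigenpairs of a
Hermitian matrix by repeating three steps. A polynomial in the matrix is applied
to an array of vectors, the result is orthonormalized, and a Rayleigh--Ritz
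projection supplies the next array. Variants of CholeskyQR \cite{F14,F20} make
the second step fast on parallel machines, but each is safe only up to a certain
condition number. A solver that uses them needs an inexpensive upper bound on
the condition number of the filtered array.

Such a bound is the main result of Di Napoli and Wu \cite{DW}. In this note we
give a much shorter proof of it, in the spectral representation in which they
derive it. We then examine what remains true when that representation is
replaced by the polynomial itself.

\subsection{Conditioning of filtered vectors: from Rutishauser to ChASE}

Rutishauser \cite{R70} already limited the degree of the filter to keep the
columns from becoming nearly parallel. For a general filter $r$ and an
orthonormal array $V$ with $\ell$ columns, Horning and Nakatsukasa
\cite[Proposition~3.1]{HN} proved
\begin{equation}\label{eq:HN}
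 \cd(r(A)V)\le \frac{|r(\lambda_1)|}{|r(\lambda_\ell)|}\,\|S_\ell^{-1}\|_2 .
\end{equation}
Here $A$ is normal, its eigenvalues are ordered by decreasing $|r|$ with a gap
after the $\ell$th, and $S_\ell$, assumed invertible, holds the coordinates of
$V$ along the first $\ell$ eigenvectors. Their proof discards the remaining
coordinates. It is the simplest earlier argument we know, but it treats one
filter for all columns and leaves a factor that the solver cannot evaluate.

The estimates used in the ChASE library contain no such factor. They were
announced in \cite[Algorithm~5]{WD} and derived in \cite{DW}.

\subsection{The estimates of Di Napoli and Wu}

Let the search space have dimension $\ell$, let $k$ vectors be locked, and let
the others be filtered with degrees $m_{k+1}\le\dots\le m_\ell$. Write $\rho_i$
for the Chebyshev growth factor at the $i$th eigenvalue (section~\ref{sec:spec}).
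The main result of \cite{DW} is the bound
\begin{equation}\label{eq:main}
 \cd\le\eta K,\qquad
 K=\rho_{k+1}^{\,m_{k+1}}\,\rho_1^{\,m_\ell-m_{k+1}},
\end{equation}
under the side condition, and with the constant,
\begin{equation}\label{eq:eta}
 1<\rho_\ell^{m_\ell}<1+\sqrt2,\qquad
 \eta=\frac{\rho_\ell^{m_\ell}+1}{\rho_\ell^{m_\ell}(\rho_\ell^{m_\ell}-1)}>1 .
\end{equation}
It is obtained in three stages. For $k=0$ and one degree $m$, $K=\rho_1^m$
\cite[Proposition~3.2]{DW}. For $k=0$ and optimized degrees, $K=\rho_1^{m_\ell}$
\cite[section~3.2]{DW}. For $k>0$ the bound is stated with $\lesssim$, for the
locked and filtered vectors together \cite[Corollary~3.5]{DW}.

The derivation first replaces the filter values by their asymptotic forms. It
then factors out the coordinate matrix $S_\ell$, treats the unwanted components
as a perturbation of the identity, and bounds the inverse of the perturbed
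identity. Locking is handled through a block pseudoinverse. The argument also
uses $\|S_\ell^{-1}\|_2=1$, which is true only when $V$ already spans the wanted
invariant subspace.

\subsection{Replacing the perturbation argument with a weighted mean}

After multiplication by $\rho_1^{m_\ell}$, every asymptotic filter value on the
unlocked eigenvectors lies in $[1,K]$. Each squared singular value of the
filtered array is a weighted mean of the squares of these values, so $\cd\le K$.
This is the whole proof of Theorem~\ref{th:main}. It treats wanted and unwanted
components alike, inverts no matrix, and covers all degree patterns at once. It
gives $\eta=1$, and so implies the bound with the constant \eqref{eq:eta}.

The asymptotic representation is not an identity, however. If \eqref{eq:main}
and \eqref{eq:eta} are read as a statement about the exact polynomial and every
orthonormal $V$, that statement is false. For the exact polynomial we prove
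\eqref{eq:main} in the following cases.
\begin{itemize}
\item With one degree, it holds with $\eta=1$ if no Ritz value of $V$ exceeds
the left end of the damped interval (Theorem~\ref{th:exact}). This condition is
implied by $\|S_\ell^{-1}\|_2=1$, and the algorithm of \cite{WD} enforces it from
the second iteration on. The proof adds one tangent line to the weighted mean.
We have not found this bound in the literature.
\item With optimized degrees, it holds with $\eta=(1+\delta)/(1-\delta)$ if a
weighted distance $\delta$ from $V$ to the eigenvectors is less than $1$
(Proposition~\ref{pr:opt}).
\end{itemize}
As in \cite{DW}, locked vectors are taken to be exact. Adjoining them preserves
each bound once the filtered block is multiplied by an explicit scalar
(Corollary~\ref{co:lock}). Without some rescaling the bound can fail.

Section~\ref{sec:spec} sets up the filter and its representation.
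Section~\ref{sec:bounds} proves the bounds. Section~\ref{sec:ex} gives the
counterexamples, and section~\ref{sec:end} concludes.

\section{Spectral form of the filtered vectors}\label{sec:spec}

This section collects the notation and two scalar inequalities. Arithmetic is
exact throughout, and $\cd(M)=\smax(M)/\smin(M)$ for a matrix $M$ of full column
rank.

\subsection{Chebyshev polynomials and their growth}

The Chebyshev polynomial $C_m$ satisfies $C_m(\cos\phi)=\cos m\phi$. For $t\ge1$
it equals $(\rho^m+\rho^{-m})/2$, where $\rho=t+\sqrt{t^2-1}\ge1$. These formulas
give, for $t\ge1$, $-1\le s\le t$ and integers $m,q\ge0$,
\begin{equation}\label{eq:cheb}
 |C_m(s)|\le C_m(t)\le\rho^m,\qquad
 1\le C_m(t)\le C_{m+q}(t)\le\rho^q\,C_m(t).
\end{equation}

\subsection{The filter and the locked vectors}

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues
$\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$.
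Fix $0\le k<\ell<n$. The filter damps an interval $[\alpha,\beta]$ with center
$c$ and half-width $e>0$, where $\lambda_\ell\le\alpha$ and $\lambda_n\le\beta$.
The matrix $B=(cI-A)/e$ has eigenvalues $t_i=(c-\lambda_i)/e$, with
\[
 t_1\ge\dots\ge t_n\ge-1,\qquad t_\ell\ge1 .
\]
For $i\le\ell$ put $\rho_i=t_i+\sqrt{t_i^2-1}$, which is $|\rho_i|$ in
\cite{DW}. Thus $\rho_1\ge\dots\ge\rho_\ell\ge1$.

Split the eigenvectors into $X_1=[x_1\cdots x_k]$, $X_2=[x_{k+1}\cdots x_\ell]$
and $X_3=[x_{\ell+1}\cdots x_n]$. As in the final decomposition of
\cite[section~2.3.1]{DW}, the locked array $W$ is an orthonormal basis of the
range of $X_1$, and the active array $V=[v_{k+1}\cdots v_\ell]$ satisfies
\[
 V^HV=I,\qquad V=X_2S_2+X_3S_3,\qquad S_j=X_j^HV .
\]
For $k=0$ this says only that $V$ is orthonormal, and then $S_2=S_\ell$.

Since $C_m$ is even or odd, the filter normalized at $\lambda_1$ is
$p_m(A)=C_m(B)/C_m(t_1)$. Given degrees $1\le m_{k+1}\le\dots\le m_\ell$, the
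\emph{exact array} and its rescaled version are
\begin{equation}\label{eq:Y}
 Y=\bigl[\,p_{m_{k+1}}(A)v_{k+1}\ \cdots\ p_{m_\ell}(A)v_\ell\,\bigr],
 \qquad \hY=C_{m_\ell}(t_1)\,Y .
\end{equation}

\subsection{The asymptotic representation}

In \cite[(2.7)--(2.10) and section~3.3]{DW}, $Y$ is identified with the
\emph{asymptotic array}
\begin{equation}\label{eq:Ya}
 \Ya=X_2\Gamma_2S_2+X_3\Gamma_3S_3,\qquad
 \Gamma_2=\diag\bigl((\rho_i/\rho_1)^{m_i}\bigr)_{k<i\le\ell},\qquad
 \Gamma_3=\rho_1^{-m_\ell}I,
\end{equation}
and all three estimates are derived for this array. We put
$\hYa=\rho_1^{m_\ell}\Ya$. Scalar factors do not affect condition numbers, so
$\cd(\hY)=\cd(Y)$ and $\cd(\hYa)=\cd(\Ya)$.

The number $K$ of \eqref{eq:main} enters through the inequality
\begin{equation}\label{eq:K}
 1\le\rho_i^{m_j}\rho_1^{m_\ell-m_j}\le K\qquad(k<i,j\le\ell).
\end{equation}
It holds because $1\le\rho_i\le\rho_{k+1}\le\rho_1$, so that
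$\rho_i^{m_j}\le\rho_{k+1}^{m_{k+1}}\rho_1^{m_j-m_{k+1}}$.

\section{Upper bounds on the condition number}\label{sec:bounds}

We first bound the asymptotic array. We then turn to the exact array, with one
degree and with optimized degrees, and finally adjoin the locked vectors. The
assumptions of section~\ref{sec:spec} are in force throughout.

Let $z$ be a unit vector. Then $Vz$ is a unit vector orthogonal to $X_1$, so the
weights $w_i=|x_i^HVz|^2$, $i>k$, sum to $1$. For real numbers $g_i$,
\begin{equation}\label{eq:mean}
 \|GVz\|_2^2=\sum_{i>k}w_i\,g_i^2,\qquad\text{where } G=\sum_{i>k}g_i\,x_ix_i^H .
\end{equation}

\subsection{The asymptotic array with arbitrary degrees}

\begin{theorem}\label{th:main}
All singular values of $\hYa$ lie in $[1,K]$. Hence $\cd(\Ya)\le K$.
\end{theorem}

\begin{proof}
By \eqref{eq:Ya}, $\hYa=GV$ with $g_i=\rho_i^{m_i}\rho_1^{m_\ell-m_i}$ for
$k<i\le\ell$ and $g_i=1$ for $i>\ell$. By \eqref{eq:K}, every $g_i$ lies in
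$[1,K]$. The mean \eqref{eq:mean} therefore lies in $[1,K^2]$ for every unit
vector $z$.
\end{proof}

\begin{remark}\label{rm:main}
The proof uses neither the side condition in \eqref{eq:eta} nor the
invertibility of $S_2$. The bound is attained whenever $x_{k+1}$ and $x_n$ are
both columns of $V$.

One may prefer to keep from \eqref{eq:Ya} only the inequality
$\|\Gamma_3\|_2\le\rho_1^{-m_\ell}$ for the real diagonal matrix $\Gamma_3$. The
mean is still at most $K^2$, and it is at least
$\sum_{k<i\le\ell}w_i=\|S_2z\|_2^2$. For invertible $S_2$ this gives
\eqref{eq:main} with $\eta=\|S_2^{-1}\|_2$, the number that \cite{DW} sets equal
to $1$. Dropping the terms $i>\ell$ in this way is the device of \cite{HN}.
\end{remark}

\subsection{The exact array with a single degree}

The true values $C_m(t_i)$ on the damped interval oscillate and may vanish, so
they admit no useful lower bound one at a time. Their mean does. We bound it by
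the usual proof of Jensen's inequality, which needs only a supporting line and
not convexity.

\begin{lemma}\label{le:tangent}
Let $m\ge1$ and $\tau\ge1$. Then $C_m'(\tau)>0$, and
$C_m(t)\ge C_m(\tau)+C_m'(\tau)(t-\tau)$ for all $t\ge-1$.
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $C_m'(\cos\phi)=m\sin m\phi/\sin\phi\le m^2=C_m'(1)$. On
$[1,\infty)$ the polynomial $C_m'$ is nondecreasing, because its leading
coefficient is positive and all its zeros lie in $(-1,1)$. So
$C_m'\le C_m'(\tau)$ on $[-1,\tau]$ and $C_m'\ge C_m'(\tau)\ge m^2$ on
$[\tau,\infty)$. Integrate from $\tau$ to $t$.
\end{proof}

\begin{theorem}\label{th:exact}
Let all degrees equal $m$, so that $K=\rho_{k+1}^m$. Suppose that the largest
Ritz value $\theta=\lambda_{\max}(V^HAV)$ satisfies $\theta\le\alpha$, and put
$\tau=(c-\theta)/e\ge1$. Then all singular values of $\hY$ lie in
$[C_m(\tau),C_m(t_{k+1})]\subseteq[1,K]$. Hence
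\[
 \cd(p_m(A)V)\le\frac{C_m(t_{k+1})}{C_m(\tau)}\le\rho_{k+1}^m .
\]
\end{theorem}

\begin{proof}
Here $\hY=GV$ with $g_i=C_m(t_i)$. By \eqref{eq:cheb},
$|g_i|\le C_m(t_{k+1})\le K$ for $i>k$, so \eqref{eq:mean} gives the upper
bound. For the lower bound, note that $\sum w_it_i=z^HV^HBVz\ge\tau$. The
Cauchy--Schwarz inequality and Lemma~\ref{le:tangent} give
\[
 \|\hY z\|_2\ge\sum_{i>k}w_i\,C_m(t_i)
 \ge C_m(\tau)+C_m'(\tau)\Bigl(\sum_{i>k}w_it_i-\tau\Bigr)
 \ge C_m(\tau)\ge1.\qedhere
\]
\end{proof}

\begin{remark}\label{rm:ritz}
After each Rayleigh--Ritz step, ChASE resets $\alpha$ to the largest Ritz value
\cite[Algorithm~1]{WD}. Thus $\theta\le\alpha$ holds from the second iteration
on. It also follows from the premise $\|S_2^{-1}\|_2=1$ of \cite{DW}: since
$S_2^HS_2+S_3^HS_3=I$, that premise forces $S_3=0$ and $\theta=\lambda_\ell$.

The theorem is not a consequence of \eqref{eq:HN}. Take
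$\lambda_{\ell+1}=\alpha$, $v_j=x_j$ for $j<\ell$, and
$v_\ell=\varepsilon x_\ell+\sqrt{1-\varepsilon^2}\,x_{\ell+1}$. Then
$\theta\le\alpha$, while $\|S_2^{-1}\|_2=1/\varepsilon$ is arbitrarily large.

If $\theta>\alpha$, as is typical of a random start, the second argument of
Remark~\ref{rm:main} still places the singular values of $\hY$ in
$[\smin(S_2),K]$, in agreement with \eqref{eq:HN}.
\end{remark}

\subsection{The exact array with optimized degrees}

In \eqref{eq:Y} the degree $m_j$ belongs to the column $v_j$, whereas in
\eqref{eq:Ya} it belongs to the eigenvector $x_j$. The following hypothesis
makes this difference harmless.

\begin{proposition}\label{pr:opt}
Suppose that $\delta=\rho_{k+1}^{\,m_\ell-m_{k+1}}\|V-X_2\|_F<1$. Then all
singular values of $\hY$ lie in $[1-\delta,(1+\delta)K]$. Hence
$\cd(Y)\le\frac{1+\delta}{1-\delta}\,K$.
\end{proposition}

\begin{proof}
Put $d_j=v_j-x_j$ and $\omega_j=C_{m_\ell}(t_1)/C_{m_j}(t_1)$. The columns of
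$\hY$ are $F_jx_j+F_jd_j$, where $F_j=\omega_jC_{m_j}(B)$. By \eqref{eq:cheb},
$1\le\omega_j\le\rho_1^{m_\ell-m_j}$. By \eqref{eq:cheb} and \eqref{eq:K}, $F_j$
therefore has norm at most $K$ on the orthogonal complement of $X_1$. The
vectors $F_jx_j$ are mutually orthogonal, so
\[
 \|\hY\|_2\le K+K\|V-X_2\|_F\le(1+\delta)K .
\]
For the lower bound, write
\[
 X_2^H\hY=\diag\bigl(C_{m_i}(t_i)\bigr)\,(I+N)\,\diag(\omega_j),\qquad
 N_{ij}=\frac{C_{m_j}(t_i)}{C_{m_i}(t_i)}\,x_i^Hd_j\quad(k<i,j\le\ell).
\]
By \eqref{eq:cheb}, the fraction lies in $(0,\rho_{k+1}^{\,m_\ell-m_{k+1}}]$, so
$\|N\|_F\le\delta$. Both diagonal factors have entries at least $1$. Hence
$\smin(\hY)\ge\smin(X_2^H\hY)\ge1-\delta$.
\end{proof}

\subsection{Adjoining the locked vectors}

\begin{lemma}\label{le:block}
If $M_1$ and $M_2$ have full column rank and $M_1^HM_2=0$, the singular values
of $[M_1\ M_2]$ are those of $M_1$ together with those of $M_2$.
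\end{lemma}

\begin{proof}
The Gram matrix of $[M_1\ M_2]$ is $\diag(M_1^HM_1,\,M_2^HM_2)$.
\end{proof}

In particular $\cd([M_1\ M_2])=\max_j\smax(M_j)/\min_j\smin(M_j)$. This contains
\cite[Theorem~3.4]{DW}, which is the upper bound with a sum in place of the
maximum.

\begin{corollary}\label{co:lock}
We have $\cd([W\ \hYa])\le K$. Moreover, $\cd([W\ \hY])\le\eta K$, with $\eta=1$
under the hypotheses of Theorem~\ref{th:exact}, and with
$\eta=(1+\delta)/(1-\delta)$ under that of Proposition~\ref{pr:opt}.
\end{corollary}

\begin{proof}
The filtered columns are orthogonal to $X_1$, hence to $W$. All singular values
of $W$ equal $1$, which belongs to both $[1,K]$ and $[1-\delta,(1+\delta)K]$.
Apply Lemma~\ref{le:block}.
\end{proof}

\begin{remark}
The derivation of \cite[Corollary~3.5]{DW} takes the largest singular value of
the filtered block to be above $1$ and the smallest to be below $1$. For any
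scaling with this property, Lemma~\ref{le:block} shows that adjoining $W$ leaves
the condition number unchanged, so Theorem~\ref{th:main} gives that corollary
with $\le$ in place of $\lesssim$. The normalization $p_m(\lambda_1)=1$ does not
have this property in general. Corollary~\ref{co:lock} supplies an explicit
scaling for which the bound holds. Positive column scalings leave the orthogonal
factor of the QR factorization unchanged, and they are used in a similar way in
\cite[section~4.1]{HN}.
\end{remark}

\section{Counterexamples}\label{sec:ex}

One family of matrices shows that the Ritz condition, the closeness condition
and the rescaling cannot simply be omitted. Take $n=4$, $\ell=2$,
$[\alpha,\beta]=[-1,1]$ and
\[
 B=-A=\diag\bigl(t_1,\ t_2,\ 1/\sqrt2,\ -1/\sqrt2\bigr),\qquad
 t_1>t_2>1,\qquad \rho_2=2^{1/6}.
\]
We use the degrees $2$ and $6$. Both satisfy the side condition in
\eqref{eq:eta}, and both $C_2$ and $C_6$ vanish at $\pm1/\sqrt2$.

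\subsection{One degree without the Ritz condition}

Let $k=0$, $m=2$ and $V=[\,x_1\ \ \varepsilon x_2+\sqrt{1-\varepsilon^2}\,x_3\,]$
with $0<\varepsilon<1$. Then $S_2=\diag(1,\varepsilon)$ is invertible, but
\[
 \cd(Y)=\frac{C_2(t_1)}{\varepsilon\,C_2(t_2)}\longrightarrow\infty
 \qquad(\varepsilon\to0).
\]
So \eqref{eq:main} fails for the exact array for every $\eta$ independent of $V$.

\subsection{Two degrees with the Ritz condition}

Let $k=0$ and $(m_1,m_2)=(2,6)$. For $\varepsilon>0$ put
$h=(t_1+t_2)/\sqrt2$, $\xi=\sqrt{\varepsilon(h+1)}$,
$\zeta=\sqrt{\varepsilon(h-1)}$, and
\[
 v_1=\nu^{-1}(1,\varepsilon,\xi,\zeta)^T,\qquad
 v_2=\nu^{-1}(\varepsilon,1,-\xi,\zeta)^T,\qquad
 \nu^2=1+\varepsilon^2+2h\varepsilon .
\]
These are unit vectors, and
\[
 \nu^2\,v_1^Hv_2=2\varepsilon-\xi^2+\zeta^2=0,\qquad
 \nu^2\,v_1^HBv_2=\varepsilon(t_1+t_2)-(\xi^2+\zeta^2)/\sqrt2=0 .
\]
They are therefore orthonormal Ritz vectors. Since $\xi>\zeta$, both satisfy
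$v_j^HBv_j\ge t_2/\nu^2$. The columns of $Y$ are positive multiples of
\[
 \bigl(C_2(t_1),\ \varepsilon C_2(t_2),\ 0,\ 0\bigr)^T\quad\text{and}\quad
 \bigl(\varepsilon C_6(t_1),\ C_6(t_2),\ 0,\ 0\bigr)^T .
\]
Thus $Y$ has rank two, except that it has rank one at
\[
 \varepsilon=\varepsilon_*
 =\biggl(\frac{C_2(t_1)\,C_6(t_2)}{C_6(t_1)\,C_2(t_2)}\biggr)^{1/2}.
\]
As $t_1\to\infty$ we have $\varepsilon_*=O(t_1^{-2})$ and $h=O(t_1)$, so the
value of $\nu$ at $\varepsilon_*$ tends to $1$. Fix $t_1$ so large that
$\nu^2<t_2$ there. Then $\theta<\alpha$ for all $\varepsilon$ near
$\varepsilon_*$, while $\cd(Y)\to\infty$ as $\varepsilon\to\varepsilon_*$. Hence
Theorem~\ref{th:exact} does not extend to unequal degrees with any constant
independent of $V$.

\subsection{Locking without rescaling}

Let $k=1$, $m_2=2$, $W=x_1$ and $V=x_2$. Then
\[
 \cd([W\ Y])=C_2(t_1)/C_2(t_2),\qquad \cd([W\ \Ya])=(\rho_1/\rho_2)^2 .
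\]
Both tend to infinity with $t_1$, whereas $K=\rho_2^2$ and the constant in
\eqref{eq:eta} stay fixed.

\section{Summary and conclusions}\label{sec:end}

For the asymptotic representation of the filter, the estimates of Di Napoli and
Wu follow, with $\eta=1$, from the fact that a weighted mean lies between its
smallest and largest terms. A supporting line carries the same argument over to
the exact filter of a single degree, provided no Ritz value exceeds the left end
of the damped interval. In that case the choice $\eta=1$, which \cite{DW} adopts
on experimental grounds, is a theorem. With unequal degrees the exact array can
lose rank even for Ritz vectors, and we have proved the estimate only near the
eigenvectors. Exact locked vectors can be adjoined after a scalar rescaling. All
our bounds are expressed through the true eigenvalues. They do not account for
rounding errors, inexact locking, or the use of Ritz values in evaluating $K$.

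\end{document}
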